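# WEDC: Exact Dynamic Consensus of Vector Signals through One Noisy Scalar

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies what a network can track exactly when each agent broadcasts a single scalar. The EDCHO protocol tracks the average of scalar references and its first $m$ derivatives in this way. Applied componentwise in $\mathbb R^d$ it sends $d$ scalars, and arbitrarily small link noise can make it diverge. We construct a finite-dimensional sliding-mode protocol that sends one scalar for every $d$ and $m$. It requires a common clock and a fixed strongly connected digraph known at design time. It is exact after a finite time without noise, and it tolerates small link noise of unknown level $\varepsilon$. Under the signal assumption of EDCHO, its error in all $m+1$ outputs is $O(\varepsilon^{1-\alpha})$ for any chosen $\alpha\in(0,1)$. If the references and their first $m+1$ derivatives have a known bound, the messages can have any non-integer Hölder smoothness $s$, with error $O(\varepsilon^{1/s})$. No protocol with messages of that smoothness has a better worst-case order, however many scalars it sends.

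## 1 Introduction

In dynamic average consensus, each agent measures a time-varying reference and must track the average of all references by communicating with its neighbors. The usual linear protocols leave a residual error for general references [12]. First order sliding modes remove this error when the references have bounded rates [9]. EDCHO [1] brings Levant's differentiator [13] to the network. It recovers the average and $m$ derivatives in finite time, and each agent shares one scalar rather than $m+1$.

Later work removed the initialization constraint [2] and supplied Lyapunov functions and gain conditions at every order [3]. Noise bounds are known for the related problem of estimating one scalar leader [4]. All these protocols send at least one scalar per component of the tracked signal. This looks unavoidable, since a linear time-invariant system can be inverted only if it has at least as many outputs as inputs [15]. Ordinary time sharing does not help, because a signal that goes unobserved for an interval cannot be tracked exactly during it.

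A second limitation concerns noise, which [1] leaves for future work. The analysis of EDCHO uses one relay value per edge, common to both endpoints [3]. Independent reception errors destroy this symmetry, and Example 1 shows that the protocol can then diverge.

### 1.1 Contributions

We remove both limitations with the Weierstrass Exact Dynamic Consensus (WEDC) protocol. Its core is a decoder that recovers any number $N$ of bounded Lipschitz signals from one continuous scalar, exactly and without delay (Proposition 1). When the encoder is linear, the decoder has $2N+2$ states.

Theorems 1 and 2 give the resulting consensus guarantees, assuming a common clock and a known graph. Theorem 3 is a lower bound for all protocols that matches Theorem 2. For references with bounded derivatives, the optimal order of accuracy is therefore set by the smoothness of the messages and does not depend on their number.

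Several ingredients have precedents. Repeating data at all time scales is the idea of fractal modulation [17]. A rough path determines the smoother coefficients that multiply it, a fact quantified by Hölder roughness in [10]. Our phase encoder is related to bandwidth expansion [16] and to Assouad's embedding [5]. The decoder combines classical synchronous detection with a scale variable reminiscent of zooming quantizers [7]. To our knowledge, a finite-dimensional decoder that is exact and robust at an unknown noise level is new, as is its consequence for consensus.

Section 2 states the problem, and Section 3 gives the protocol and the main theorems. Sections 4–6 analyze one link. Section 7 proves convergence in the network, and Section 8 proves the lower bounds.

### 1.2 Notation

For vectors, $|\cdot|$ is the maximum norm. We write $\lceil x\rfloor^a=|x|^a\operatorname{sign}(x)$, with $\lceil0\rfloor^0=[-1,1]$. A property holds *eventually* if it holds for all sufficiently large $t$. Bounds on derivatives are understood almost everywhere. For an interval $I$, let
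$$\|f\|_I=\sup_I|f|+\int_I|\dot f|\,dt .$$
Let $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$. A signal $p$ is *$s$-smooth with constant $M$* if it is $C^r$ and $|p^{(r)}(t)-p^{(r)}(t')|\le M|t-t'|^\alpha$ for all $t,t'$.

## 2 Problem statement

Consider $n\ge2$ agents on a fixed strongly connected digraph, and let $\mathcal N_i$ be the set of agents that $i$ hears. Agent $i$ has a reference $u_i(t)\in\mathbb R^d$, $t\ge t_0$, whose $m$-th derivative is locally Lipschitz. As in [1], it knows $U_i=(u_i,\dot u_i,\dots,u_i^{(m)})$. Let $\bar u$ and $\bar U$ be the averages of the $u_i$ and the $U_i$.

A protocol assigns to each agent a state $x_i$, a broadcast message $p_i$ and an output $y_i$:
$$\dot x_i\in F_i\big(t,x_i,U_i,(q_{ij})_{j\in\mathcal N_i}\big),\qquad (p_i,y_i)=O_i(t,x_i,U_i),\qquad q_{ij}=p_j+\eta_{ij}.\tag{1}$$
The link noises are measurable, with $|\eta_{ij}|\le\varepsilon$. An *execution* is a trajectory along which each agent satisfies its own inclusion, so the relays of different agents are not coordinated.

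A protocol is *regular* if its states are finite-dimensional, each $O_i$ is continuous, and each $F_i$ is upper semicontinuous with nonempty compact convex values and at most linear growth. Executions of a regular protocol exist and extend to all $t\ge t_0$.

**Definition 1.** A protocol has *accuracy order* $a>0$ on a class of references if there are $C,\varepsilon_0>0$ such that, for every $\varepsilon\in[0,\varepsilon_0]$, every execution from every initial state eventually satisfies
$$|y_i(t)-\bar U(t)|\le C\varepsilon^a,\qquad i=1,\dots,n.\tag{2}$$

The protocol does not depend on $\varepsilon$. For $\varepsilon=0$, (2) is the Exact Dynamic Consensus property of [1].

**Problem 1.** Find a regular protocol with scalar messages and positive accuracy order, and determine how large the order can be.

We consider two classes of references, each with a known $L>0$. The first is the class used in [1].

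**Assumption 1.** $|u_i^{(m+1)}-\bar u^{(m+1)}|\le L$ for all $i$.

**Assumption 2.** $|u_i^{(\mu)}|\le L$ for all $i$ and $0\le\mu\le m+1$.

**Example 1.** EDCHO does not solve Problem 1, even for $d=1$ on an undirected graph. With $x_{i,m+1}=0$ and $p_i=y_{i,0}$, it reads
$$\dot x_{i,\mu}\in x_{i,\mu+1}+k_\mu\sum_{j\in\mathcal N_i}\lceil y_{i,0}-q_{ij}\rfloor^{\frac{m-\mu}{m+1}},\qquad y_{i,\mu}=u_i^{(\mu)}-x_{i,\mu}.$$
Take zero references and zero initial states. Let each agent hear one neighbor with offset $\varepsilon>0$ and the others correctly. Then there is an execution with $y_{i,\mu}=Y_\mu$ for all $i$, where
$$\dot Y_\mu=Y_{\mu+1}+k_\mu\varepsilon^{\frac{m-\mu}{m+1}},\qquad Y_{m+1}=0.$$
Hence $Y_0\ge k_m(t-t_0)^{m+1}/(m+1)!$ for every $\varepsilon>0$. For two agents this execution is unique, since no relay argument vanishes. Linear consensus also drifts under noise [18], but here the drift does not shrink with the noise.

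## 3 The WEDC algorithm

The algorithm has an amplitude version (A) and a phase version (P). We first describe a link that carries a signal $z(t)\in\mathbb R^N$.

### 3.1 The encoder

Fix $\alpha\in(0,1)$. Divide the harmonics of a Weierstrass function among $N$ carriers:
$$w_b(t)=\sum_{l\in\mathcal H_b}2^{-\alpha l}\cos(2^lt),\qquad \mathcal H_b=\{b,b+N,b+2N,\dots\},\quad b=1,\dots,N.$$
Write $w=(w_1,\dots,w_N)^T$. Given a small $\kappa\in(0,1)$, define the encoder $\Phi$ and two exponents by
$$\begin{aligned}
\text{(A)}\quad&\Phi(t,z)=w(t)^Tz,&&\gamma=\nu=1/(1-\alpha),\\
\text{(P)}\quad&\Phi(t,z)=\kappa^{-\alpha}\textstyle\sum_b w_b(t+\kappa z_b),&&\gamma=\alpha,\quad\nu=1.
\end{aligned}$$
In version A let $r=0$. In version P choose any integer $r\ge0$ and put $s=r+\alpha$. The transmitted scalar is $p=f_0$, where
$$f_r=\Phi(t,z),\qquad \dot f_\mu=f_{\mu+1}-\tbinom r{\mu+1}f_0\quad(0\le\mu<r).\tag{3}$$
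Thus $(1+d/dt)^rp=\Phi(t,z)$.

### 3.2 The decoder

The receiver hears $q=p+\eta$, keeps an estimate $\hat z$, and forms a residual $h$. In version A,
$$h=q-\Phi(t,\hat z)-\xi,\qquad\dot\xi\in k_1\lceil h\rfloor^0.\tag{4}$$
In version P with $r=0$, let $h=q-\Phi(t,\hat z)$. In version P with $r\ge1$, let $\hat f_r=\Phi(t,\hat z)$ and $h=h_{r-1}$, where for $0\le\mu<r$
$$\dot{\hat f}_\mu=\hat f_{\mu+1}-\tbinom r{\mu+1}q+\kappa^{2(r-\mu-1)}h_\mu,\qquad
h_\mu=\lambda_\mu\big\lceil\kappa^{-2r}(q-\hat f_0)\big\rfloor^{\frac{s-\mu-1}{s}}.\tag{5}$$
The gains $\lambda_\mu$ are those of Proposition C.2.

In all cases the residual drives the following system, where $\kappa'=\kappa^{(1+\alpha)/2}$ and $b=1,\dots,N$:
$$\begin{aligned}
\dot R&=|h|-k_2\lceil R\rfloor^{\frac\gamma{1+\gamma}},\\
\dot\zeta_b&\in h\Gamma_b-\tfrac12(3|h|+1)\Big(\big\lceil\zeta_b-\kappa'|R|\big\rfloor^0+\big\lceil\zeta_b+\kappa'|R|\big\rfloor^0\Big),\\
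\dot{\hat z}_b&\in3\lceil\zeta_b\rfloor^0-\hat z_b .
\end{aligned}\tag{6}$$
To define $\Gamma_b$, fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[2^{-N-1},1/2]$ and vanishes outside $(2^{-N-2},1)$. For $R\ne0$ set
$$\rho=|R|^{\frac1{1+\gamma}},\qquad\delta=\kappa k_3\rho^\nu,\qquad\Gamma_b=\sum_{l\in\mathcal H_b}\chi(2^l\delta)\,g_l .$$
Here $g_l=\cos(2^lt)$ in version A, and $g_l=-\sin(2^l(t+\kappa\hat z_b))$ in version P. At most three terms of the sum are nonzero, so $|\Gamma_b|\le3$. For $R=0$ set $\rho=0$ and $\Gamma_b=[-3,3]$.

The variable $\rho$ estimates the size of $z-\hat z$ and selects the harmonics at which an error of that size is visible. The limited integrator $\zeta_b$ correlates the residual with those harmonics to find the sign of the error.

### 3.3 The network protocol

Take row-stochastic matrices $W^1,\dots,W^D$, compatible with the graph, whose product is the averaging matrix (Proposition B.1). Let $N=Dd(m+1)$.

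Agent $i$ transmits a vector $v_i=(v_i^0,\dots,v_i^{D-1})\in\mathbb R^N$. For each $j\in\mathcal N_i$ it keeps an estimate $\Delta_{ij}$ of $v_j-v_i$, divided into the same blocks. With an attenuation $\omega\in(0,1/7]$, it computes
$$v_i^0=U_i,\qquad v_i^\ell=\omega\Big(v_i^{\ell-1}+\sum_{j\in\mathcal N_i}W^\ell_{ij}\Delta_{ij}^{\ell-1}\Big)\quad(1\le\ell\le D),\qquad y_i=\omega^{-D}v_i^D.\tag{7}$$

In version P, the message $p_i$ encodes $z=v_i/L$. Agent $i$ feeds $q_{ij}$ to a decoder with output $\hat z_{ij}$ and sets $\Delta_{ij}=L\hat z_{ij}-v_i$.

In version A, the message is $p_i=w^Tv_i$. The references may be unbounded, so a linear observer precedes each decoder. Let $S$ be the nilpotent matrix that maps each block $(a_0,\dots,a_m)$, $a_\mu\in\mathbb R^d$, to $(a_1,\dots,a_m,0)$. With the periodic gain $K(t)$ of Proposition C.1 and a constant $B\ge1$, set
$$o_{ij}=q_{ij}-p_i-w^T\hat v_{ij},\qquad\dot{\hat v}_{ij}=S\hat v_{ij}+Ko_{ij},\qquad\Delta_{ij}=\hat v_{ij}+B\hat z_{ij}.\tag{8}$$
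The decoder that produces $\hat z_{ij}$ is fed with $o_{ij}/B$.

Both versions are regular, depend periodically on $t$, and broadcast one scalar per agent. The main results hold for all $d\ge1$ and $m\ge0$, on every strongly connected digraph.

**Theorem 1.** For every $\alpha\in(0,1)$ there are parameters for which version A has accuracy order $1-\alpha$ under Assumption 1.

**Theorem 2.** For every non-integer $s>0$ there are parameters for which version P has accuracy order $1/s$ under Assumption 2. From zero initial states, (2) holds for all $t\ge t_0+6$, and the messages are bounded and $s$-smooth with constants independent of the references and the noise.

**Theorem 3.** Let $s,M>0$. Consider any protocol (1), with states and messages of any dimension and a fixed initial state, whose executions can be continued for every admissible continuation of the references. Suppose that its noise-free messages are $s$-smooth with constant $M$ under Assumption 2.

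Then, for every $T>t_0$ and $0<\varepsilon\le\varepsilon_1$, some execution satisfying Assumption 2, with noise at most $\varepsilon$, has
$$\max_i|y_i(t)-\bar U(t)|\ge c\,\varepsilon^{1/s}$$
at some $t\ge T$. The constants $c,\varepsilon_1>0$ depend only on $m,n,s,L,M$.

Theorems 1 and 2 are proved in Section 7, and Theorem 3 in Section 8.

## 4 Towards convergence of WEDC

Sections 4–6 concern one link with $|\eta|\le\varepsilon$. Its input is assumed *normalized*: $z$ is locally Lipschitz, and eventually $|z|\le1$ and $|\dot z|\le1$. Define
$$e=z-\hat z,\qquad
\bar\varepsilon=\begin{cases}\varepsilon^{1-\alpha}&\text{(A)}\\(\kappa^{-2r}\varepsilon)^{1/s}&\text{(P)}\end{cases}
\qquad G=|e|+\bar\varepsilon .$$
We assume $\bar\varepsilon\le1$, which gives $\varepsilon\le\bar\varepsilon^\gamma$ in both versions.

In these sections $c,C$ are positive constants that depend only on $\alpha,r,N$ and on choices already made in terms of them. **They never depend on $\kappa$.** The constant $H$ is defined in Proposition A.1.

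**Lemma 1.** Let $k_1=8H+2$. There is $A>0$, depending only on $\alpha$ and $r$, with the following property. If $k_2=1+(1+\gamma)(8A+1)$, $k_3>0$ and $\kappa$ is small, then after some time $t_1$
$$|z|,|\dot z|\le1,\quad|\hat z|\le4,\quad|\dot{\hat z}|\le7,\quad|e|\le5,\quad|\dot e|\le8,\tag{9}$$
$$|h|\le(AG)^\gamma,\quad R\ge0,\quad\rho\le AG,\quad|\zeta|\le\kappa'(AG)^{1+\gamma}.\tag{10}$$
Moreover,
$$h=\Phi(t,z)-\Phi(t,\hat z)+\eta-\xi-\kappa^2\dot\sigma_*,\qquad|\sigma_*|\le CG^{1+\gamma},\tag{11}$$
where $\xi=0$ in version P and $\sigma_*=0$ when $r=0$. In version P one may take $t_1=t_0$ if all states start at zero and $|z|,|\dot z|\le1$ from $t_0$ on.

**Proof.** The last line of (6) gives the bounds on $\hat z$ and $\dot{\hat z}$ eventually, whatever the decoder receives. This proves (9). From then on, $G\le6$ and $G$ is $8$-Lipschitz.

*The residual in version A.* Put $a=w^Te$. For $t'\le t$, Proposition A.1 gives
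$$|a(t)-a(t')|\le H|e(t)|(t-t')^\alpha+8H(t-t')\le(H|e(t)|)^\gamma+(8H+1)(t-t').$$
If $a-\xi>\varepsilon$ on $(t',t]$, then $h>0$ and $\dot\xi=k_1$ there. Hence
$$(a-\xi)(t)\le(a-\xi)(t')-(t-t')+(H|e(t)|)^\gamma .$$
Take $t'$ as early as possible within the range of (9). Either $(a-\xi)(t')=\varepsilon$, or $t'$ is the fixed start of that range. In both cases $(a-\xi)(t)\le\varepsilon+(H|e(t)|)^\gamma$ for large $t$. By symmetry, eventually $|h|\le2\varepsilon+(H|e|)^\gamma\le CG^\gamma$.

*The residual in version P.* Proposition A.1 gives $|\Phi(t,z)-\Phi(t,\hat z)|\le H|e|^\alpha$, which settles the case $r=0$.

For $r\ge1$, put $\sigma_\mu=\kappa^{-2(r-\mu)}(f_\mu-\hat f_\mu)$ for $0\le\mu\le r$. By (3) and (5), for $\mu<r$,
$$\kappa^2\dot\sigma_\mu=\sigma_{\mu+1}-\lambda_\mu\lceil\sigma_0+\kappa^{-2r}\eta\rfloor^{\frac{s-\mu-1}s}+\tbinom r{\mu+1}\kappa^{-2(r-\mu-1)}\eta .\tag{12}$$
This is the system of Proposition C.2, accelerated by $\kappa^{-2}$ and perturbed. The perturbation of $\sigma_0$ is at most $G^s$. The additive perturbation of equation $\mu$ is at most $CG^{s-\mu-1}$, where the last equation includes $\sigma_r$ and $|\sigma_r|\le HG^\alpha$.

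Thus there is $A_1$, independent of $\kappa$, such that $V>A_1G$ implies $\dot V\le-\kappa^{-2}$. Take $\kappa^{-2}\ge8A_1+1$. By Proposition A.3, eventually $V\le A_1G$, and so $|\sigma_\mu|\le CG^{s-\mu}$. It follows that $|h|\le CG^\alpha$. The last equation of (12) is (11), with $\sigma_*=\sigma_{r-1}$.

*The remaining states.* Choose $A$ so that $|h|\le(AG)^\gamma$. While $R<0$, the variable $\rho$ decreases at rate at least $k_2/(1+\gamma)$, so eventually $R\ge0$. For $R>0$,
$$\dot\rho=\frac{|h|\rho^{-\gamma}-k_2}{1+\gamma}.\tag{13}$$
Hence $\rho>AG$ implies $\dot\rho\le-(8A+1)$, and eventually $\rho\le AG$.

If $|\zeta_b|>\kappa'R$, then $|\zeta_b|$ decreases at rate at least $1$. The function $\kappa'(AG)^{1+\gamma}$ dominates $\kappa'R$ and is $\frac12$-Lipschitz for small $\kappa$. Proposition A.3 gives the last bound in (10).

In version P with zero initial states, each comparison above already holds at $t_0$. ∎

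The next lemma shows that a suitable harmonic of $h$ reveals the sign of the largest error component. Fix $t\ge t_1+\frac12$ with $E=|e(t)|>0$ and $\bar\varepsilon\le E$. Choose $b$ with $|e_b(t)|=E$, and put
$$\varsigma=\operatorname{sign}e_b(t),\qquad I=[t-E/16,\,t].$$
By (9), throughout $I$,
$$E/2\le\varsigma e_b\le|e|\le3E/2,\qquad G\le3E.\tag{14}$$

**Lemma 2.** Let $l\in\mathcal H_b$ and $\theta=2^{-l}E^{-\nu}$. In version P assume $\theta\ge2\kappa$. For every interval $J\subseteq I$ and every Lipschitz $\psi\ge0$ on $I$,
$$\varsigma\int_J\psi g_lh\ \ge\ \Lambda(\theta)E^\gamma\int_J\psi\ -\ C\|\psi\|_I\big(\theta+(\bar\varepsilon/E)^\gamma\big)E^{1+\gamma}.\tag{15}$$
Here $\Lambda(\theta)=\theta^\alpha/4$ in version A, and $\Lambda(\theta)=(\kappa/\theta)^{1-\alpha}/8$ in version P.

**Proof.** Write
$$\Phi(t,z)-\Phi(t,\hat z)=\operatorname{Re}\sum_{l'\ge1}a_{l'}e^{\mathrm i2^{l'}t},\qquad g_l=\operatorname{Re}\big(\phi\,e^{\mathrm i2^lt}\big).$$
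The series converges uniformly. For $l'\in\mathcal H_{b'}$, the coefficients are
$$\begin{aligned}
\text{(A)}\quad&a_{l'}=2^{-\alpha l'}e_{b'},&&\phi=1,\\
\text{(P)}\quad&a_{l'}=(\kappa2^{l'})^{-\alpha}\big(e^{\mathrm i2^{l'}\kappa z_{b'}}-e^{\mathrm i2^{l'}\kappa\hat z_{b'}}\big),&&\phi=\mathrm i\,e^{\mathrm i2^l\kappa\hat z_b}.
\end{aligned}$$
In both versions $\|\phi\|_I\le2$.

The product of the series with $g_l$ consists of the term $\frac12\operatorname{Re}(a_l\bar\phi)$ and oscillating terms. The latter have nonzero frequencies $2^{l'}\pm2^l$, of modulus at least $2^{\max(l,l')-1}$. By Proposition A.2, their total contribution to $\int_J\psi g_lh$ is at most $C\|\psi\|_I\Sigma$, where
$$\Sigma=\sum_{l'\ge1}2^{-\max(l,l')}\|a_{l'}\|_I .$$
The noise in (11) contributes at most $\|\psi\|_I\,\bar\varepsilon^\gamma E$.

*Version A.* By (14),
$$\tfrac12\varsigma\operatorname{Re}(a_l\bar\phi)\ge\tfrac142^{-\alpha l}E=\Lambda(\theta)E^\gamma .$$
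Since $\|a_{l'}\|_I\le2E\,2^{-\alpha l'}$, we have $\Sigma\le C2^{-l}E=C\theta E^{1+\gamma}$.

On $I$ we also have $|\xi|\le|w^Te|+|h|+\varepsilon\le CE$, because $\gamma>1$ and $E\le5$. As $|\dot\xi|\le k_1$, this gives $\|\xi\|_I\le CE$. By Proposition A.2, the term $\xi$ contributes at most $C\|\psi\|_I2^{-l}E$. This proves (15).

*Version P.* The phase error $x=2^l\kappa\varsigma e_b$ lies in $[\kappa/(2\theta),3/4]$. Using $\sin x\ge x/2$,
$$\tfrac12\varsigma\operatorname{Re}(a_l\bar\phi)=\tfrac12(\theta E/\kappa)^\alpha\sin x\ge\Lambda(\theta)E^\alpha .$$
By (9) and (14), $\|a_{l'}\|_I\le2(\kappa2^{l'})^{1-\alpha}E$. Summing separately over $l'\le l$ and $l'>l$ gives
$$\Sigma\le C\kappa^{1-\alpha}2^{-\alpha l}E=C\kappa^{1-\alpha}\theta^\alpha E^{1+\alpha}\le C\theta E^{1+\alpha}.$$
Finally, $\|g_l\|_I\le1+1/\theta\le2/\kappa$. Integration by parts and (11) yield
$$\kappa^2\Big|\int_J\psi g_l\dot\sigma_*\Big|\le2\kappa^2\|\psi g_l\|_I\sup_I|\sigma_*|\le C\kappa\|\psi\|_IE^{1+\alpha}.$$
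Since $\kappa\le\theta$, (15) follows. ∎

## 5 Contraction property of WEDC

We keep the notation $E,b,\varsigma,I$. The decoder must first detect the size of its error and then its direction.

### 5.1 Size of the error

**Lemma 3.** There is $\tau\in(0,1/16]$, independent of $\kappa$ and $k_3$, such that the following holds for small $\kappa$. If $t\ge t_1+\frac12$, $E>0$ and $(\bar\varepsilon/E)^\gamma\le\tau^{1+\gamma}$, then $\rho(t)\ge\tau E$.

**Proof.** Suppose $\rho(t)<\tau E$, and let $J=[t-\tau E,t]$. By (13), $\rho$ decreases at rate at most $k_2$, so $\rho\le(1+k_2)\tau E$ on $J$. The first line of (6) gives
$$\int_J|h|\le R(t)+k_2\int_J\rho^\gamma\le C(\tau E)^{1+\gamma}.$$
Compare this with (15) for $\psi=1$. Every admissible $l$ with $\theta\le\tau^{1+\gamma}$ must satisfy
$$\Lambda(\theta)\le C\tau^\gamma.\tag{16}$$
Consecutive elements of $\mathcal H_b$ change $\theta$ by a factor $2^N$. Since $E\le5$, the following choices of $l$ exist when $\tau$ and $\kappa$ are small.

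In version A, choose $\theta\in[2^{-N}\tau^{1+\gamma},\tau^{1+\gamma}]$. Then (16) gives $c\le\tau^{\gamma-\alpha(1+\gamma)}=\tau^{1-\alpha}$.

In version P, require $2^{N+1}\kappa\le\tau^{1+\gamma}$ and choose $\theta\in[2\kappa,2^{N+1}\kappa]$. Then (16) gives $c\le\tau^\alpha$.

Both conclusions are false for a sufficiently small fixed $\tau$. ∎

### 5.2 Direction of the error

**Lemma 4.** Let $k_3=2(2/\tau)^\nu$ and let $\kappa$ be small. If $t\ge t_1+1$ and $E>\kappa^{-1/\gamma}\bar\varepsilon$, then $\varsigma\zeta_b(t)>0$.

**Proof.** By (14), $(\bar\varepsilon/|e|)^\gamma\le2^\gamma\kappa$ on $I$. For small $\kappa$, Lemma 3 therefore applies at every point of $I$. Together with (10) and (13), it gives
$$\tau E/2\le\rho\le3AE,\qquad|\dot\rho|\le C,\qquad2\kappa E^\nu\le\delta\le C\kappa E^\nu\qquad\text{on }I.$$

Let $\psi_l=\chi(2^l\delta)$. If $\psi_l$ is nonzero somewhere on $I$, then $2\kappa\le\theta\le C\kappa$. There are at most $C$ such indices. Each satisfies $\Lambda(\theta)\ge c\kappa^\alpha$, and also $\|\psi_l\|_I\le C$ because $|\dot\delta|\le C\delta/E$.

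For small $\kappa$ we have $\delta<2^{-N-1}$ on $I$. Thus at each time some $l\in\mathcal H_b$ has $\psi_l=1$. Summing (15) over $l$ gives, for every interval $J\subseteq I$,
$$\varsigma\int_Jh\Gamma_b\ge c\kappa^\alpha E^\gamma|J|-C\kappa E^{1+\gamma}.\tag{17}$$

Wherever $\varsigma\zeta_b<\kappa'R$, the second line of (6) gives $\varsigma\dot\zeta_b\ge\varsigma h\Gamma_b$. There are two cases.

If $\varsigma\zeta_b\ge\kappa'R$ somewhere in $I$, integrate from the last such time. Since $R\ge cE^{1+\gamma}$ on $I$, (17) gives
$$\varsigma\zeta_b(t)\ge(c\kappa'-C\kappa)E^{1+\gamma}.$$
Otherwise, integrate over all of $I$ and use (10) at its left endpoint:
$$\varsigma\zeta_b(t)\ge(c\kappa^\alpha-C\kappa'-C\kappa)E^{1+\gamma}.$$
Both bounds are positive for small $\kappa$, because $\kappa'=\kappa^{(1+\alpha)/2}$ and $\alpha<(1+\alpha)/2<1$. ∎

## 6 Parameter design for WEDC

The parameters of a link are chosen in the following order. First fix $k_1$ or the gains $\lambda_\mu$, which determine $A$ and $k_2$ through Lemma 1. Next take $\tau$ from Lemma 3 and $k_3$ from Lemma 4. Finally take $\kappa$ small enough for all the lemmas. None of these choices involves $\varepsilon$ or the initial state.

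**Proposition 1.** With these parameters, for every normalized $z$, every noise level with $\bar\varepsilon\le1$ and every initial state,
$$|z(t)-\hat z(t)|\le\kappa^{-1/\gamma}\bar\varepsilon\qquad\text{for all }t\ge t_1+6.$$
The error is thus eventually $O(\varepsilon^{1-\alpha})$ in version A and $O(\varepsilon^{1/s})$ in version P. Without noise it vanishes in finite time.

**Proof.** At almost every $t$, the derivative of $|e|$ equals $\varsigma\dot e_b$ for an index $b$ attaining the maximum. Suppose $t\ge t_1+1$ and $|e|>\kappa^{-1/\gamma}\bar\varepsilon$. Lemma 4 and $\varsigma\hat z_b\le\varsigma z_b\le1$ give
$$\varsigma\dot e_b=\varsigma\dot z_b-3+\varsigma\hat z_b\le-1 .$$
Since $|e|\le5$, Proposition A.3 completes the proof. ∎

## 7 Convergence of WEDC

Suppose that at some time every link satisfies $|\Delta_{ij}-(v_j-v_i)|\le\mathcal E$. Put $\tilde v_i^\ell=\omega^{-\ell}v_i^\ell$. Since each $W^\ell$ is row-stochastic, (7) gives
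$$\Big|\tilde v_i^\ell-\sum_jW^\ell_{ij}\tilde v_j^{\ell-1}\Big|\le\omega^{-(\ell-1)}\mathcal E .$$
Row-stochastic matrices do not increase the maximum norm, and $W^D\cdots W^1$ averages. Therefore
$$|y_i-\bar U|\le D\omega^{-D}\mathcal E.\tag{18}$$
It remains to show that every link has a normalized input, even though decoded values circulate around the cycles of the graph.

**Proof of Theorem 1.** Let $\varepsilon\le1$. In this proof, $C$ may depend on the graph but not on $\omega$, $B$ or $L$. By the last line of (6), all decoders eventually satisfy $|\hat z_{ij}|,|\dot{\hat z}_{ij}|\le7$.

Let $\bar v_i$ be the vector that (7) would produce with exact differences. Each block of $\varphi_{ij}=\bar v_j-\bar v_i$ is a linear combination of $U_1,\dots,U_n$. Its coefficients sum to zero, and their absolute values sum to at most $2$. Assumption 1 gives
$$|\dot\varphi_{ij}-S\varphi_{ij}|\le2L .$$

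Put $X_{ij}=\varphi_{ij}-\hat v_{ij}$ and $\pi_i=v_i-\bar v_i$. By (7) and (8), $\pi_i^0=0$ and
$$\pi_i^\ell=\omega\Big(\pi_i^{\ell-1}+\sum_{j\in\mathcal N_i}W^\ell_{ij}(B\hat z_{ij}-X_{ij})^{\ell-1}\Big).$$
Stacking all agents and links, we eventually have
$$|\pi|\le2\omega(7B+|X|),\qquad|\dot\pi|\le2\omega(7B+|\dot X|).\tag{19}$$
Moreover,
$$\dot X_{ij}=(S-Kw^T)X_{ij}+(\dot\varphi_{ij}-S\varphi_{ij})-K\big(w^T(\pi_j-\pi_i)+\eta_{ij}\big).\tag{20}$$

Let $\mathcal V=\sum X_{ij}^TPX_{ij}$, with $P$ from Proposition C.1. Equations (19) and (20) give
$$\dot{\mathcal V}\le-\mathcal V+C\omega\mathcal V+C(L+1+\omega B)\sqrt{\mathcal V}.$$
If $C\omega\le1/2$, then eventually $|X|\le C(L+1+\omega B)$. By (20), a bound of the same form holds for $|\dot X|$.

The decoder on link $(i,j)$ receives $w^Tz_{ij}+\eta_{ij}/B$, where $z_{ij}=(X_{ij}+\pi_j-\pi_i)/B$. By (19), eventually
$$|z_{ij}|,\ |\dot z_{ij}|\le C\Big(\frac{L+1}B+\omega\Big).$$
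Choose $\omega$ small and $B$ large so that the right-hand side is at most $1$. Then Proposition 1 applies on every link. Since
$$\Delta_{ij}-(v_j-v_i)=B(\hat z_{ij}-z_{ij}),$$
we may eventually take $\mathcal E=B\kappa^{-1/\gamma}(\varepsilon/B)^{1-\alpha}$ in (18). ∎

**Proof of Theorem 2.** Write $s=r+\alpha$ with $0<\alpha<1$. Take $\omega=1/7$ and $\varepsilon_0=\kappa^{2r}$. In version P, (7) becomes
$$v_i^\ell=\frac17\Big(W^\ell_{ii}v_i^{\ell-1}+L\sum_{j\in\mathcal N_i}W^\ell_{ij}\hat z_{ij}^{\ell-1}\Big).$$
Assumption 2 gives $|v_i^0|,|\dot v_i^0|\le L$. Once $|\hat z_{ij}|,|\dot{\hat z}_{ij}|\le7$, induction on $\ell$ gives $|v_i|,|\dot v_i|\le L$. Thus every encoded signal $v_i/L$ is normalized. Proposition 1 and (18) give accuracy order $1/s$.

From zero initial states these bounds hold from $t_0$ on. Hence $t_1=t_0$ on every link, and (2) holds for $t\ge t_0+6$.

In that case Proposition A.1 shows that $\Phi(t,v_i/L)$ is bounded by $\kappa^{-\alpha}H$ and is $\alpha$-Hölder with constant $2\kappa^{-\alpha}H$. The filter (3) is stable, so $p_i,\dots,p_i^{(r)}$ are uniformly bounded. The derivatives of order below $r$ are then bounded and Lipschitz, hence $\alpha$-Hölder. The same follows for
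$$p_i^{(r)}=\Phi(t,v_i/L)-\sum_{\mu<r}\tbinom r\mu p_i^{(\mu)}.\qquad∎$$

## 8 Lower bounds

**Proof of Theorem 3.** Let $f(x)=c_mx^{m+1}e^{-x}$ for $x\ge0$, and $f(x)=0$ for $x<0$. Choose $c_m>0$ so that $|f^{(\mu)}|\le1$ for $\mu\le m+1$. For small $x>0$ we have $f^{(m)}(x)\ge c_mx/2$.

Consider two noise-free executions $\mathsf X^+$ and $\mathsf X^-$ that coincide up to time $T$. In $\mathsf X^\pm$, the first component of $u_1$ is $\pm Lf(t-T)$, and all other reference components are zero. Both satisfy Assumption 2.

Let $x=(\varepsilon/(2M))^{1/s}$. The messages of the two executions agree before $T$ and are $s$-smooth. By Taylor's formula they differ by at most $2Mx^s=\varepsilon$ up to time $T+x$.

Now let agent 1 follow its trajectory in $\mathsf X^+$, and let all other agents follow theirs in $\mathsf X^-$. Give each agent the received signals that it had in the execution it follows. Up to time $T+x$, this is an execution for the references of $\mathsf X^+$ with noise at most $\varepsilon$.

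Agent 2 has the same output in this execution as in $\mathsf X^-$. At time $T+x$, the corresponding values of $\bar u^{(m)}$ differ by at least $c_mLx/n$. Its error is therefore at least $c_mLx/(2n)$ in one of the two executions. ∎

For $s=m+1$, which is the smoothness of the references themselves, the bound has the exponent $1/(m+1)$ familiar from the $m$-th output of Levant's differentiator [13].

The exponent $1-\alpha$ of version A is also optimal in a narrower sense: no receiver improves it on a link that modulates periodic $\alpha$-Hölder carriers linearly.

**Proposition 2.** Let $N\ge2$ and $0<\alpha\le1$, and let $w:\mathbb R\to\mathbb R^N$ be any periodic $\alpha$-Hölder function. There is $c>0$ such that, for small $\varepsilon>0$, every decoder of $q=w^Tz+\eta$ has
$$\limsup_{t\to\infty}|z-\hat z|\ge c\,\varepsilon^{1-\alpha}$$
for some normalized $z$ and some noise $|\eta|\le\varepsilon$. If $\alpha=1$, no decoder is exact even without noise.

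**Proof.** The claims are immediate if $w_1=w_2=0$ identically, so suppose otherwise. Let $M\ge1$ bound both $|w|$ and its Hölder constant, and put $\tilde w(t)=\varepsilon^{-1}\int_{t-\varepsilon}^tw$. Then
$$|\tilde w|\le M,\qquad|\tilde w-w|\le M\varepsilon^\alpha,\qquad|\dot{\tilde w}|\le M\varepsilon^{\alpha-1}.$$
For $\varepsilon\le1$, the signal
$$z=\frac{\varepsilon^{1-\alpha}}{2M^2}(-\tilde w_2,\tilde w_1,0,\dots,0)$$
is normalized and satisfies $|w^Tz|\le\varepsilon$. Hence both $z$ and $-z$ are compatible with $q=0$. By periodicity, $\limsup|z|\ge c\,\varepsilon^{1-\alpha}$ for small $\varepsilon$. The decoder has at least this error for one of the two signals.

If $\alpha=1$, use $w$ in place of $\tilde w$, which gives $w^Tz=0$. ∎

## 9 Conclusions

Given a common clock and a known strongly connected digraph, one scalar per agent suffices for exact, noise-robust dynamic consensus of any order and dimension. For references with bounded derivatives and messages of non-integer smoothness $s$, the optimal worst-case error has order $\varepsilon^{1/s}$. Additional scalars do not improve this order.

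The construction establishes what is possible and is not a practical tuning. Its constants grow quickly with $N$, and it does not save bandwidth. Under Assumption 1 alone, the messages are only shown to be locally Hölder continuous, and the exponent is shown to be optimal only for a linearly modulated link. Smoother messages under that assumption, attainability at integer $s$, and unknown graphs remain open.

## Appendix A. Some useful inequalities

**Proposition A.1.** There is $H=H(\alpha)$ such that
$$\sum_b|w_b(t_b)|\le H,\qquad\sum_b|w_b(t_b)-w_b(t_b')|\le H\max_b|t_b-t_b'|^\alpha$$
for all $t_b,t_b'$. Also, $ax^\alpha\le x+a^{1/(1-\alpha)}$ for $a,x\ge0$.

**Proof.** The first bound is a geometric series. With $x=\max_b|t_b-t'_b|$, the second sum is at most $\sum_l2^{-\alpha l}\min(2,2^lx)$. Splitting this series at $2^lx=1$ bounds it by a constant times $x^\alpha$. For the last inequality, distinguish $a\le x^{1-\alpha}$ from $a>x^{1-\alpha}$. ∎

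**Proposition A.2.** For Lipschitz $f,g:I\to\mathbb C$, an interval $J\subseteq I$ and $\Omega\ne0$,
$$\|fg\|_I\le\|f\|_I\|g\|_I,\qquad\Big|\int_Jfe^{\mathrm i\Omega t}dt\Big|\le\frac{2\|f\|_I}{|\Omega|}.$$

**Proof.** Use the product rule and integration by parts, respectively. ∎

**Proposition A.3.** Let $f$ be continuous on $[t',\infty)$. Suppose that, where $f>0$, it is locally absolutely continuous with $\dot f\le-a<0$. Then $f(t)\le0$ for all $t\ge t'+\max(f(t'),0)/a$.

**Proof.** The function decreases on every interval where it is positive. Such an interval can therefore start only at $t'$, and its length is at most $f(t')/a$. ∎

## Appendix B. Auxiliary results in graph theory

The following gather-and-distribute construction is standard in finite-time consensus; see [11].

**Proposition B.1.** For a strongly connected digraph and $D=2n-2$, there are nonnegative row-stochastic matrices $W^1,\dots,W^D$ such that $W^\ell_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$ and $W^D\cdots W^1=\frac1n\mathbf 1\mathbf 1^T$.

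**Proof.** Take a spanning tree directed towards a root, and process its edges from the leaves upwards. At each step the parent replaces its value by the mean of its own value and the child's, weighted by the numbers of original values they represent. After $n-1$ steps the root holds the average. Copy it in $n-1$ further steps along a spanning tree directed away from the root. Each step is a matrix of the required form. ∎

## Appendix C. Auxiliary results on observers

The first result is the usual Kalman-like observer with exponential forgetting [6].

**Proposition C.1.** Let $S$ be nilpotent and let $w$ be the carriers of Section 3.1. There is a periodic, positive definite $C^1$ matrix $P(t)$ such that, with $K=P^{-1}w$, solutions of $\dot X=(S-Kw^T)X$ satisfy $\frac d{dt}(X^TPX)\le-X^TPX$.

**Proof.** Define the periodic matrix
$$P(t)=\int_0^\infty e^{-x}e^{-S^Tx}w(t-x)w(t-x)^Te^{-Sx}\,dx .$$
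Suppose $X^TP(t)X=0$ with $X\ne0$. Then $w(t-x)^Te^{-Sx}X=0$ for all $x\ge0$. Let $a\ne0$ be the leading coefficient of the polynomial $e^{-Sx}X$. It follows that $w(t-x)^Ta\to0$ as $x\to\infty$, so $w^Ta=0$ by periodicity. This is impossible because the carriers have disjoint spectra. Hence $P$ is positive definite.

Finally, $\dot P=-P-S^TP-PS+ww^T$, which gives $\frac d{dt}(X^TPX)=-X^TPX-(w^TX)^2$. ∎

**Proposition C.2.** Let $r\ge1$ and $s=r+\alpha$ with $0<\alpha<1$. There are gains $\lambda_0,\dots,\lambda_{r-1}>0$ for which the system
$$\dot\sigma_\mu=\sigma_{\mu+1}-\lambda_\mu\lceil\sigma_0\rfloor^{\frac{s-\mu-1}s}\quad(0\le\mu<r),\qquad\sigma_r=0,$$
admits a continuous positive definite function $V$, of class $C^1$ away from the origin, and constants $C,c_0>0$ with these properties:

1. $|\sigma_\mu|\le CV^{s-\mu}$ for $0\le\mu<r$.
2. $\dot V\le-1$ where $V>0$. This remains true if $\sigma_0$ inside the brackets is perturbed by at most $(c_0V)^s$, and equation $\mu$ is perturbed additively by at most $(c_0V)^{s-\mu-1}$.

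**Proof.** This is the error system of the continuous homogeneous differentiator, with weights $s-\mu$ and degree $-1$. It is globally asymptotically stable for suitable gains [8].

By the converse theorem for homogeneous systems [14], it has a strict homogeneous Lyapunov function. A power and a multiple of that function give a $V$ of degree one with $\dot V\le-2$ away from the origin. Both properties hold on the compact set $\{V=1\}$ by continuity, since every exponent $s-\mu-1$ is positive. Homogeneity extends them to all levels. ∎
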